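# A Short Proof of the Recovery Guarantee for Curve-based Sleeve Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curve-based sleeve function depends only on the distance to an unknown Jordan arc. Beinert recovers such a function by approximating its profile with a linear spline and by marching along the arc with exact or inexact projections. We give a short, self-contained proof of the termination and error guarantees for this method. The proof writes well-separation as a single inequality and measures progress in the arclength parameter. One induction then covers both kinds of projections. We also correct two constants in the original statements and show by counterexamples that the corrections are necessary.

**Keywords.** Sleeve functions, positive reach, curve tracing, inexact projections.

**AMS subject classification.** 41A15, 41A30, 41A63, 65D15.

## 1 Introduction

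Smoothness alone does not make the uniform approximation of multivariate functions tractable, as Novak & Woźniakowski [11] have shown. Additional structure may do so. Ridge functions, for example, can be learned from point queries by the methods of Cohen et al. [6] and of Fornasier, Schnass & Vybíral [8]. Keiper [9] introduced the wider class of sleeve functions, which depend on the distance to a manifold, and treated linear subspaces. Beinert [4] studied the curve-based case

$$f(x)=g\bigl(\operatorname{dist}(x,\gamma)^2\bigr),$$

where $\gamma$ is a well-separated Jordan $C^2$-arc in $\mathbb R^d$.

Beinert's algorithm repeatedly prolongs the last edge of a polygonal chain and projects the resulting point onto $\gamma$. The main result of [4] is that this procedure terminates within a prescribed Hausdorff distance of $\gamma$, for exact projections [4, Thm 5.4] and for inexact ones [4, Thm 5.8]. A uniform error bound for $f$ follows [4, Thm 6.3]. The proof, which is the only one known to us, identifies worst-case configurations of balls in planar sections. For inexact projections, it rotates these balls twice, estimates the displacement of their centres, and controls a recursion for the minimal step length.

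**Our Contribution.** We prove these guarantees for the same algorithm and the same step size formulas, without extremal configurations or perturbation analysis. There are two main points.

- To locate the projection of a point $x$, we follow the curve for as long as the distance to $x$ decreases. This gives a fixed gain in arclength, even if the direction of the last edge is known only roughly. It also shows that the algorithm never turns back, which is left implicit in [4].
- The length of the new edge and the error of the chain both follow from the inequality that defines well-separation, by completing a square and by averaging, respectively.

We refer throughout to the arXiv version of [4] dated 14 September 2021. Its Theorem 5.4 is proved as printed. Its Theorems 5.8 and 6.3 each contain a wrong factor of two, and the stopping test needs a tolerance once the projections are inexact. We prove them with the constants and the tolerance to which the arguments in [4] lead; see Remark 5.5 and Counterexamples 5.6 and 6.2. As in [4], the accuracy of the projections and of the profile samples is a hypothesis.

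The geometric facts in Sections 3 and 4 are known from the theory of positive reach. Inequality (1) and the properties of the projection are due to Federer [7, §4]. Curvature and chord–arc bounds appear in Niyogi, Smale & Weinberger [10], and the sharp chord–arc bound in Boissonnat, Lieutier & Wintraecken [5]. The estimate for a chord is a special case of the convexity defect bound of Attali, Lieutier & Salinas [3]. We prove all that we use. Measuring progress by arclength is customary for predictor–corrector methods [2], and Aamari & Knop [1] analyse a related propagation scheme with approximate projections and tangents. What we add is the argument in Lemma 5.1 and Proposition 5.3.

**Roadmap.** Section 2 fixes the notation. Sections 3 and 4 derive three consequences of well-separation. Termination is proved in Section 5, and the error bound for $f$ in Section 6.

## 2 Preliminaries

Let $\gamma\colon[0,L]\to\mathbb R^d$ be an injective $C^2$-curve with $\|\dot\gamma\|=1$ and image $\Gamma$. The distance between two curves is the Hausdorff distance of their images. We write $\operatorname{proj}(x)$ for the point of $\Gamma$ nearest to $x$ when it is unique, and $y\approx_\epsilon z$ for $\|y-z\|\le\epsilon$.

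The *normal cone* $N(t)$ consists of the vectors $n$ for which $\langle n,\dot\gamma(t)\rangle$ is zero if $0<t<L$, non-positive if $t=0$, and non-negative if $t=L$. If $\gamma(t)$ is a nearest point to $x$, then $x-\gamma(t)\in N(t)$ by the first-order condition for a minimum.

Following [4], we assume that $\gamma$ is *$\rho$-separated*: for every $t$ and every unit vector $n\in N(t)$, the open ball of radius $\rho$ around $\gamma(t)+\rho n$ misses $\Gamma$. The reconstruction of $\gamma$ is invariant under scaling, so **we take $\rho=1$ in Sections 3 to 5 unless $\rho$ is displayed.**

## 3 Consequences of Well-Separation

Let $R=\gamma(t)$ and $Y\in\Gamma$. Well-separation says that $\|Y-R-n\|^2\ge1$ for unit vectors $n\in N(t)$. Expanding the square and rescaling $n$, we get

$$2\langle n,Y-R\rangle\le\|n\|\,\|Y-R\|^2\qquad\text{for all }n\in N(t).\tag{1}$$

With $x=R+n$ and $\delta=\|n\|$, the same inequality reads

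$$\|x-Y\|^2\ge\delta^2+(1-\delta)\,\|Y-R\|^2.\tag{2}$$

**Lemma 3.1 (Projection).** *If $x-\gamma(t)\in N(t)$ and $\|x-\gamma(t)\|<1$, then $\operatorname{proj}(x)=\gamma(t)$. The projection is single-valued and continuous on $\{x:\operatorname{dist}(x,\gamma)<1\}$.*

*Proof.* The first claim is immediate from (2). Together with the first-order condition, it gives uniqueness. Continuity follows from uniqueness and the compactness of $\Gamma$. ∎

**Lemma 3.2 (Curvature and Secants).** *We have $\|\ddot\gamma\|\le1$. If $a<b$ and $c:=\|\gamma(b)-\gamma(a)\|\le1$, then*

$$\langle\gamma(b)-\gamma(a),\dot\gamma(b)\rangle\ge\tfrac67\,c\qquad\text{and}\qquad c\ge\tfrac67\,(b-a).$$

*Proof.* Apply (1) with $n=\ddot\gamma(t)\perp\dot\gamma(t)$ and $Y=\gamma(t+u)$. Dividing by $u^2$ and letting $u\to0$ gives $\|n\|^2\le\|n\|$, which is the curvature bound.

For $t\in(a,L]$, put $r(t):=\|\gamma(t)-\gamma(a)\|$, so that $r\dot r=\langle\gamma(t)-\gamma(a),\dot\gamma(t)\rangle$. Let $n$ be the component of $\gamma(a)-\gamma(t)$ orthogonal to $\dot\gamma(t)$. Then (1) with $Y=\gamma(a)$ gives $\|n\|\le r^2/2$, and hence

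$$\dot r^2=1-\|n\|^2/r^2\ge\tfrac34>\bigl(\tfrac67\bigr)^2\qquad\text{wherever }r\le1.$$

Suppose that $r(t)\le1$ and $\dot r(t)<0$. Then $\dot r$ has no zero in $[t,L]$, since $r\le1$ would hold at the first one. Thus $r(L)\le1$ and $\dot r(L)<0$. The latter implies $\gamma(a)-\gamma(L)\in N(L)$, so (1) gives $2r(L)^2\le r(L)^3$, a contradiction.

Therefore $\dot r\ge\frac67$ wherever $r\le1$. At $t=b$, this is the first inequality. It also shows that $r$ cannot return to $1$ after exceeding it. So $r\le1$ on $(a,b]$, and integration gives the second inequality. ∎

## 4 Approximation by Inscribed Chains

For $0<H\le1$, let $e(H):=1-\sqrt{1-H^2/4}$.

**Lemma 4.1 (Inscribed Chains).** *Let $\hat\gamma$ be a polygonal chain from $\gamma(0)$ to $\gamma(L)$ with vertices on $\Gamma$ and edges of length at most $H\le1$. Then $\operatorname{dist}(\hat\gamma,\gamma)\le e(H)$.*

*Proof.* Let $x=(1-\mu)P+\mu Q$ lie on an edge $[PQ]$, let $R$ be its projection, and put $\delta:=\|x-R\|\le\frac12$. Apply (1) with $n=x-R$ to $Y=P$ and $Y=Q$, and average:

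$$2\delta^2\le\delta\bigl((1-\mu)\|P-R\|^2+\mu\|Q-R\|^2\bigr)=\delta\bigl(\delta^2+\mu(1-\mu)\|P-Q\|^2\bigr).$$

Hence $2\delta-\delta^2\le H^2/4$, that is, $\delta\le e(H)$.

Conversely, the projection of the whole chain is connected by Lemma 3.1 and contains both ends of the arc $\Gamma$, so it equals $\Gamma$. Every point of $\Gamma$ is thus within $e(H)$ of the chain. ∎

## 5 Reconstruction of the Jordan Arc

We first recall how queries of $f$ provide projections. For $x,y$ at distance less than $1$ from $\Gamma$, with projections $R,R'$, we have

$$\|y-R'\|^2-\|x-R'\|^2\le\operatorname{dist}(y,\gamma)^2-\operatorname{dist}(x,\gamma)^2\le\|y-R\|^2-\|x-R\|^2.$$

Since $R'\to R$ as $y\to x$, the squared distance has gradient $2(x-R)$. If $g$ is known and $\dot g>0$, it follows that

$$R=x-\sqrt{g^{-1}(f(x))}\;\frac{\nabla f(x)}{\|\nabla f(x)\|},$$

with $R=x$ if $f(x)=g(0)$. This is [4, Alg 5.1]. The formula also holds at a distant starting point $x$ where $\nabla f$ exists, because for any nearest point $R$ the function $g(\|\cdot-R\|^2)-f$ has a minimum at $x$.

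From now on, we only use that projections are available up to an error $\epsilon\ge0$. A single step is governed by the next lemma, in which

$$q(H):=H-H^2/4.$$

**Lemma 5.1 (One Step).** *Let $0<H\le1$, and suppose that*

$$\|x-\gamma(t)\|\le q(H)\qquad\text{and}\qquad\langle x-\gamma(t),\dot\gamma(t)\rangle\ge H/4.$$

*Then $\operatorname{proj}(x)=\gamma(u)$, where $u\ge\min\{L,\,t+H/8\}$ and $\|\gamma(u)-\gamma(t)\|\le H$.*

*Proof.* Put $\varphi:=\langle x-\gamma,\dot\gamma\rangle$. Let $u$ be the first zero of $\varphi$ in $[t,L]$, or $u=L$ if there is none. In both cases $x-\gamma(u)\in N(u)$. The derivative of $\|x-\gamma\|^2$ is $-2\varphi$, so $\|x-\gamma\|\le q(H)<1$ on $[t,u]$. Lemma 3.1 therefore gives $\operatorname{proj}(x)=\gamma(u)$. Moreover,

$$\dot\varphi=-1+\langle x-\gamma,\ddot\gamma\rangle\ge-2\qquad\text{on }[t,u],$$

so $\varphi(u)=0$ forces $u-t\ge H/8$.

Finally, let $\delta:=\|x-\gamma(u)\|<1$. If $\|\gamma(u)-\gamma(t)\|>H$, then (2) yields the contradiction

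$$\|x-\gamma(t)\|^2>\delta^2+(1-\delta)H^2\ge H^2-H^4/4\ge q(H)^2.\qquad∎$$

We state the iteration of [4, Alg 5.3] with a general step size rule and stopping test.

**Algorithm 5.2 (Marching).**
*Input:* points $P_0\ne P_1$, a step size rule $s(h)$, tolerances $\theta_k\ge0$.

1. For $k=1,2,\dots$, compute
$$h_k:=\|P_k-P_{k-1}\|,\qquad x_k:=P_k+s(h_k)\,\frac{P_k-P_{k-1}}{h_k},\qquad P_{k+1}\approx_\epsilon\operatorname{proj}(x_k),$$
and stop as soon as $\|P_{k+1}-P_k\|\le\theta_k$.
2. Do the same with $P_0$ and $P_1$ exchanged, obtaining $P_{-1},P_{-2},\dots$

*Output:* the chain $\tilde\gamma$ through all points $P_k$, ordered by index.

**Proposition 5.3 (Marching Guarantee).** *Let $0<H\le1$ and $20\epsilon\le\theta\le\theta_k\le H/12$ for all $k$. Let $P_0,P_1$ lie within $\epsilon$ of $\Gamma$ and satisfy $\theta<\|P_1-P_0\|\le H-2\epsilon$. Assume that*

$$\tfrac25H\le s(h)\le q(H)-\epsilon\qquad\text{for }\theta<h\le2.\tag{3}$$

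*Then Algorithm 5.2 stops after at most $8L/H+4$ projections, and $\operatorname{dist}(\tilde\gamma,\gamma)\le\epsilon+e(H)$.*

*Proof.* To each $P_k$ we attach a curve point $C_k=\gamma(t_k)\approx_\epsilon P_k$. The points $C_0,C_1$ exist by assumption, and $C_{k+1}:=\operatorname{proj}(x_k)$. Since $h_1>2\epsilon$, we have $t_0\ne t_1$, and we orient $\gamma$ so that $t_0<t_1$. We claim that whenever step $k$ of the first loop is executed,

$$t_{k-1}<t_k,\qquad\|C_k-C_{k-1}\|\le H,\qquad h_k>\theta.\tag{4}$$

This holds for $k=1$. Assume it for $k$. Then $20\epsilon<h_k\le H+2\epsilon\le2$, and Lemma 3.2 gives

$$\langle P_k-P_{k-1},\dot\gamma(t_k)\rangle\ge\tfrac67(h_k-2\epsilon)-2\epsilon\ge\tfrac23h_k.$$

From (3) and $\epsilon\le H/240$, we obtain

$$\|x_k-C_k\|\le q(H)\qquad\text{and}\qquad\langle x_k-C_k,\dot\gamma(t_k)\rangle\ge\tfrac23\cdot\tfrac25H-\epsilon\ge\tfrac14H.$$

Lemma 5.1 now shows that $C_{k+1}$ is well defined, with

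$$t_{k+1}\ge\min\{L,\,t_k+H/8\}\qquad\text{and}\qquad\|C_{k+1}-C_k\|\le H.\tag{5}$$

If the loop continues, then $h_{k+1}>\theta\ge2\epsilon$, so $C_{k+1}\ne C_k$. Together with (5), this proves (4) for $k+1$.

By (5), at most $8(L-t_1)/H$ steps end with $t_{k+1}<L$. The loop does not stop at such a step, because Lemma 3.2 gives

$$h_{k+1}\ge\tfrac67\cdot\tfrac18H-2\epsilon>\tfrac1{12}H\ge\theta_k.$$

By (4), at most two steps end with $t_{k+1}=L$. So the first loop stops, and its last curve point is $\gamma(L)$. By symmetry, the second loop stops at $\gamma(0)$ after at most $8t_0/H+2$ steps.

The chain through the points $C_k$ thus satisfies the assumptions of Lemma 4.1. Moving its vertices to the points $P_k$ moves each of its points by at most $\epsilon$. ∎

It remains to insert the parameters of [4]. They are expressed through

$$S(a,h):=\frac{a^2+2a\rho}{2\rho+2a+h}.$$

**Theorem 5.4 (Termination).** *Let $\gamma$ be a $\rho$-separated Jordan $C^2$-arc. Consider either of the following settings.*

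**(a) Exact projections.** *Let $\epsilon=0$, $E\in(0,\rho)$, and*

$$\eta:=\min\Bigl\{\rho,\,2\sqrt{\rho^2-(\rho-E)^2}\Bigr\},\qquad s(h):=S(\eta,h),\qquad\theta_k:=0.$$

*Take $P_0\in\Gamma$ and orthogonal vectors $v_1,\dots,v_d$ of length $\eta/2$. Let $P_1$ be the first of the points $\operatorname{proj}(P_0\pm v_j)$ that differs from $P_0$.*

**(b) Inexact projections.** *Let $0\le\epsilon<E<\rho$, and*

$$\eta:=2\min\Bigl\{\tfrac{\rho}{\sqrt{10}},\,\sqrt{\rho^2-(\rho+\epsilon-E)^2}\Bigr\}-2\epsilon,\tag{6}$$

$$\eta_h:=\eta-\bigl(\sqrt{32}\,\tfrac\rho h+2\sqrt2+1\bigr)\epsilon,\qquad s(h):=S(\eta_h,h),\qquad\theta_k\in\bigl[\tfrac\eta{30},\tfrac\eta{12}\bigr].$$

*Let $P_0,P_1$ lie within $\epsilon$ of $\Gamma$ with $\frac6{80}\eta\le\|P_1-P_0\|\le\eta$, and assume that*

$$\tfrac6{80}\,\eta-\tfrac{86}{80}\,(2\sqrt2+1)\,\epsilon\ge\bigl(\tfrac{86}{20}\sqrt{32}\,\rho\epsilon\bigr)^{1/2}.\tag{7}$$

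*In both settings, Algorithm 5.2 stops after at most $8L/\eta+4$ projections, and $\operatorname{dist}(\tilde\gamma,\gamma)\le E$.*

*Proof.* Scale to $\rho=1$ and put $H:=\eta+2\epsilon$. The choice of $\eta$ gives $0<H\le1$ and $\epsilon+e(H)\le E$, so it suffices to check the assumptions of Proposition 5.3. For $0<a\le1$ and $0\le h\le2$, we have

$$\tfrac a2=S(a,2)\le S(a,h)\le S(a,0)=a-\tfrac{a^2}{2+2a}\le q(a).\tag{8}$$

(a) Take $\theta=0$. Then (3) follows from (8). Some $v_j$ is not orthogonal to the tangent at $P_0$, so one of $\pm v_j$ lies outside the normal cone there. Hence $P_1$ exists, and $0<\|P_1-P_0\|\le\eta$ by the triangle inequality.

(b) Take $\theta=\eta/30$. From (7) and $H>0$, we get $\eta>0$ and $\epsilon\le\eta^2/4000$. In particular, $20\epsilon\le\theta<\|P_1-P_0\|$. For $\theta<h\le2$, we have

$$0\le\eta-\eta_h\le\bigl(\tfrac{170}\eta+4\bigr)\tfrac{\eta^2}{4000}\le\tfrac\eta{20}.$$

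Since $\eta_h\le H-2\epsilon$ and $\dot q\ge\frac12$ on $[0,1]$, inequality (8) gives

$$\tfrac25H\le\tfrac{19}{40}\eta\le s(h)\le q(\eta_h)\le q(H)-\epsilon,$$

which is (3). ∎

Part (a) is [4, Thm 5.4]. Part (b) is [4, Thm 5.8] up to the following two repairs.

**Remark 5.5 (Stopping Test).** The test $P_{k+1}=P_k$ in [4] need never be met if $\epsilon>0$, since an inexact projection may return a new point each time. In [4, Thm 5.7], an end point is instead recognized by a step shorter than $\lambda(h_k)$. Here $\lambda(h)=A-B/h$, where $A$ is the left-hand side of (7) and $B=\frac{86}{80}\sqrt{32}\,\rho\epsilon$.

Part (b) covers the choice $\theta_k=\lambda(h_k)$. Indeed, (7) gives $A^2\ge4B$, so $h\ge A/2$ implies $A/2\le\lambda(h)\le A$. Moreover, $h_1\ge A/2$ and $\eta/15\le A\le\eta/12$. We keep the last short edge in the output; in (a), it is a single point.

**Counterexample 5.6 (Edge Length).** In [4, Thm 5.8], the second entry of the minimum in (6) carries an extra factor $2$. Let $\gamma$ be a unit half-circle, which is $1$-separated, and take $\epsilon=0$ and $E\le1/100$. The printed value is then $\eta=4\sqrt{2E-E^2}$. A first edge of length $\eta$ is admissible, but its midpoint has distance

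$$e(\eta)\ge\eta^2/8=4E-2E^2>E$$

from $\gamma$. For the printed $\eta$, our proof still gives termination, with error at most $\epsilon+\rho-\sqrt{\rho^2-(\eta/2+\epsilon)^2}$. The example attains this bound. ∎

## 6 Identification of the Sleeve Function

Let $\Gamma$ lie in the closed ball $B_{1/2}$ of radius $\frac12$ around the origin, and put $g_2(u):=g(u^2)$. The profile is sampled along normal rays, as in [4]. If $R$ is a nearest point to $z\notin\Gamma$, it is also nearest to every point of $[Rz]$, so

$$f\Bigl(R+u\,\frac{z-R}{\|z-R\|}\Bigr)=g_2(u)\qquad\text{for }0\le u\le\|z-R\|.$$

If $R\in\Gamma$ has maximal norm, this applies to $z=\mu R$ for all $\mu>1$, which gives access to $g_2$ on all of $[0,1]$.

The proof of [4, Thm 6.3] treats these samples as exact. This is the case $\nu=0$ below. If the ray is located only numerically, the resulting sampling error enters through $\nu$, which neither [4] nor we estimate.

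**Theorem 6.1 (Approximation Error).** *Let $\gamma$ be a $\rho$-separated Jordan $C^2$-arc in $B_{1/2}$, and let $\tilde\gamma$ be the chain from either part of Theorem 5.4. For $g\in C^2([0,1])$, put*

$$M_1:=\max_{u\in[0,1]}2\,|u\,\dot g(u^2)|,\qquad M_2:=\max_{u\in[0,1]}|\dot g(u^2)+2u^2\,\ddot g(u^2)|.$$

*Let $\tilde g_2$ be a linear spline on $[0,1]$ with knot spacing at most $\sigma$, continued constantly beyond $1$, that differs from $g_2$ by at most $\nu$ at the knots. Then $\tilde f:=\tilde g_2(\operatorname{dist}(\cdot,\tilde\gamma))$ satisfies*

$$\sup_{x\in B_{1/2}}|f(x)-\tilde f(x)|\le M_1E+\tfrac{M_2}4\,\sigma^2+\nu.$$

*Proof.* We have $\|\dot g_2\|_\infty=M_1$ and $\|\ddot g_2\|_\infty=2M_2$. Let $I$ be the linear interpolant of $g_2$ at the knots, continued constantly beyond $1$. Then $I$ is $M_1$-Lipschitz and $|I-\tilde g_2|\le\nu$. On $[0,1]$, the Lagrange remainder gives $|g_2-I|\le\|\ddot g_2\|_\infty\,\sigma^2/8$.

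For $x\in B_{1/2}$, the distances $\delta:=\operatorname{dist}(x,\gamma)\le1$ and $\tilde\delta:=\operatorname{dist}(x,\tilde\gamma)$ differ by at most $E$. Therefore

$$|f(x)-\tilde f(x)|\le|g_2(\delta)-I(\delta)|+|I(\delta)-I(\tilde\delta)|+\nu\le\tfrac{M_2}4\,\sigma^2+M_1E+\nu.\qquad∎$$

**Counterexample 6.2 (Spline Constant).** The term $M_2\sigma^2/8$ in [4, Thm 6.3] is correct if $M_2$ denotes $\|\ddot g_2\|_\infty$, but not with the printed definition, which we have kept. Take $g(u)=u$, so that $M_2=1$, and $\Gamma=[-\frac14,\frac14]\times\{0\}$. Exact projections, which meet every error bound $\epsilon$, recover $\Gamma$ itself for arbitrarily small $E$. With exact samples at spacing $\sigma$, the error at $x=(0,\sigma/2)$ is $\sigma^2/4$. Hence the factor $\frac14$ cannot be lowered. ∎

## 7 Conclusion

The recovery of a well-separated arc follows from inequality (1) and one-variable calculus. The particular step sizes of [4] enter only through the two-sided bound (3). Proposition 5.3 also admits the constant step $s=H/2$ with tolerance $20\epsilon$ whenever $\epsilon\le H/240$. The admissible projection error is then linear in the edge length, whereas (7) requires it to be quadratic.
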